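\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=0.8in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Implicit Hessian-Driven Dynamics with Coulomb Friction on Flat
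Obstacles: Convergence of Bounded Damped Motions for Strictly Convex and
Generic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite-dimensional inertial system
$$
\ddot x(t)+\gamma\dot x(t)+\nabla f(x(t)+\beta\dot x(t))=R(t),
\qquad \gamma,\beta\geq0,
$$
where $R$ is the reaction of finitely many flat obstacles. The contacts are
unilateral, the impacts are inelastic, and friction obeys Coulomb's law. Each
friction threshold is thus proportional to an unknown normal reaction, which
may vanish or be impulsive. Assume that the total viscous damping is uniformly
positive, and that $f$ is strictly convex or satisfies a weaker nondegeneracy
condition, which we show to be generic. We prove that every bounded global
solution converges to a single equilibrium. There is no restriction on the
friction coefficients, or on the number, coupling, or redundancy of the
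contacts. The same conclusion holds for a semi-implicit scheme when $\nabla f$
is Lipschitz continuous and the step is small. For mutually orthogonal
contacts we also obtain well-posedness when $\beta>0$ and $f$ is bounded below,
a length bound independent of friction when $f$ is strongly convex with
Lipschitz gradient, and finite-time sticking under a strict cone condition.
Three examples show that coupled contacts can produce infinite length, and
that neither the nondegeneracy condition nor the damping condition can be
removed.
\end{abstract}

\tableofcontents

% ============================================================================
\section{Introduction}

A mechanical system with dry friction usually has a continuum of equilibria.
Energy dissipation drives the motion toward this set, but it does not by itself
prevent an endless slow drift along it. When the friction force is
$-\partial\phi(\dot x)$ with $\phi\geq r\norm{\cdot}$ and $r>0$, every unit of
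distance costs at least $r$ units of energy. The trajectory then has finite
length and converges. This observation underlies the results of Adly, Attouch,
and Cabot \cite{AAC,Cabot} and their extension to Hessian-driven damping
\cite{AA}.

Adly \cite{Adly} recently combined such a friction law with the implicit
Hessian-driven force $\nabla f(x+\beta\dot x)$ of Alecsa, L\'aszl\'o, and
Pin\c{t}a \cite{ALP}. Using an energy built on the shifted point
$x+\beta\dot x$, he obtained well-posedness, finite length, convergence, and
finite-time stabilization under an interior condition. He ends by asking what
becomes of this analysis for unilateral contact, where the threshold depends
on the normal reaction and the static and dynamic coefficients may differ.
This is the question studied here.

With Coulomb's law the threshold is the friction coefficient times the normal
reaction. An open contact slides at no cost, so the length estimate is lost.
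The law is not monotone. For large coefficients it leads to the Painlev\'e
phenomena: several motions may start from one state, and the velocity may jump
without a collision \cite{Stewart}. We use the measure formulation of Moreau
\cite{Moreau}. Existence is known in particular cases \cite{MM,Stewart}.
Uniqueness holds for systems of particles with analytic data \cite{BB,CB}, and
it can fail for $C^\infty$ data.

The closest earlier work on long-time behavior is that of Leine and van de Wouw
\cite{LW}. They extend LaSalle's principle and give conditions under which the
\emph{set} of equilibria is attractive. Their framework allows nonlinear
geometry, which ours does not. The stability of individual equilibria has been
studied for simple mass--spring systems \cite{Leger}, and the asymptotics of
frictionless impact problems in \cite{CP}. To our knowledge, convergence of
each motion to \emph{one} equilibrium was not known for general multi-contact
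systems with Coulomb friction, even for a positive definite quadratic potential.

Our main result is Theorem~\ref{thm:main}. We work in finite dimension, with a
constant mass matrix and flat obstacles. We assume that the viscous and
Hessian-driven terms together give a uniformly positive damping. We also
assume a nondegeneracy condition on $f$, which holds for all strictly convex
functions and for almost every function in a finite-dimensional family of
perturbations of any given $f$. Then every bounded global solution converges
to an equilibrium. The friction coefficients may be arbitrarily large, and may
depend on the state or on the history. The contacts may be coupled through the
mass matrix, and may be redundant. The theorem applies to all solutions, so
uniqueness is not needed. We do not prove existence in this generality.

We then consider mutually orthogonal contacts, as for particles that each face
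one plane. In this case the other conclusions of \cite{Adly} have counterparts.
If $\beta>0$ and $f$ is bounded below, imposing the contact condition at the
shifted point makes the problem well posed for all constant friction
coefficients. If $f$ is strongly convex with Lipschitz gradient, the length of
the trajectory is bounded independently of the friction. A contact whose
limiting reaction lies strictly inside its cone sticks in finite time. For
general contacts, we also prove convergence of bounded sequences generated by
a semi-implicit scheme, under an explicit step-size condition.

Three examples mark the limits of these results. With two coupled contacts and
a strongly convex quadratic potential, a solution can have infinite length,
and a contact can slip at arbitrarily late times although its limiting
reaction is interior to the cone. Hence the main theorem cannot be proved by
bounding the length. Without nondegeneracy, a bounded solution can fail to
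converge for a polynomial potential, in contrast with the frictionless theorem
of Haraux and Jendoubi \cite{HJ}. Without the damping condition, periodic
solutions can occur for every $\beta>0$. The shifted energy of \cite{Adly},
which needs no such condition, therefore does not extend to Coulomb's law.

The proof of the main theorem attaches to each force $p$ a subspace $V(p)$ of
loaded directions. While the applied force stays close to $p$, the dissipation
controls the length of the projection of the trajectory on $V(p)$, even if the
contacts open and close infinitely often. We prove this by rescaling and a
covering argument. A cluster point at which $V(\nabla f)$ has maximal dimension
then rules out any drift. There is an analogy with products of projections
taken in arbitrary order. For these, bounds on the displacement in terms of the
energy loss were studied by Kirchheim, Kopeck\'a, and M\"uller \cite{KKM}, and
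finite length by G\"unt\"urk and Thao \cite{GT}. Their results are not used
below.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:convergence}
proves the main theorem. Orthogonal contacts are treated in
Section~\ref{sec:orthogonal} and the discrete scheme in
Section~\ref{sec:discrete}. The examples are stated in
Section~\ref{sec:sharpness}. Genericity and the examples are proved in the
appendices.

% ============================================================================
\section{Continuous Dynamics with Unilateral Contact}
\label{sec:model}

\subsection{Model and Solutions}

Throughout, $\Hc$ is a real Hilbert space of finite dimension $d$, with closed
unit ball $\B$. A constant positive definite mass matrix is absorbed in the
inner product. For $j=1,\dots,m$, contact $j$ is described by a gap function
$$
g_j(x)=\ip{n_j}{x}-b_j,\qquad n_j\neq0,
$$
a linear map $T_j:\Hc\to\R^{d_j}$ giving the slip velocity, and a coefficient
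$\mu_j\geq0$. The value $d_j=0$ gives a frictionless contact. We write
$$
v=\dot x,\qquad y=x+\beta v,\qquad G=\gamma v+\nabla f(y).
$$

\begin{definition}
\label{def:solution}
A \emph{solution} is a pair $(x,v)$ on $[0,+\infty)$, with $v$ right-continuous
and locally of bounded variation and $x(t)=x(0)+\int_0^tv$, which has the
following properties. For all $t$ and $j$, one has $g_j(x(t))\geq0$ and
$g_j(y(t))\geq0$. There are nonnegative measures $\lambda_j$ on $(0,+\infty)$,
finite on bounded sets, and Borel functions $\tau_j$ such that
\begin{equation}
\tag{C$_\beta$}\label{eq:model}
dv+\bigl(\gamma v+\nabla f(x+\beta v)\bigr)\,dt
=\sum_{j=1}^m(n_j-T_j^*\tau_j)\,d\lambda_j,
\end{equation}
and, $\lambda_j$-almost everywhere,
\begin{gather}
g_j(y)=0,\qquad \ip{n_j}{v}\leq0,\label{eq:contact}\\
\tau_j\in\mu_j\,\partial\norm{\cdot}(T_jv).\label{eq:coulomb}
\end{gather}
A \emph{solution with variable coefficients} is defined in the same way, with
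\eqref{eq:coulomb} replaced by the weaker condition
\begin{equation}
\label{eq:variable}
\norm{\tau_j}\leq\mu_j,\qquad
\ip{\tau_j}{T_jv}=\norm{\tau_j}\,\norm{T_jv}.
\end{equation}
A solution is called \emph{bounded} if $x$ is bounded.
\end{definition}

For $\beta=0$, this is Moreau's formulation with inelastic impacts. For
$\beta>0$, the obstacle is treated as a part of the potential and is evaluated
at the shifted point. The inequality in \eqref{eq:contact} is then automatic.
Contact conditions that mix position and velocity go back to constraint
stabilization \cite{Baumgarte}, and were used with Tresca friction in
\cite{KI}. Condition \eqref{eq:variable} allows any coefficient with values in
$[0,\mu_j]$. In particular it covers distinct static and dynamic coefficients.

Let $\mathcal F(x)$ be the closure of the cone
$$
\Bigl\{\sum_{j:\,g_j(x)=0}\ell_j(n_j-T_j^*\tau_j):\
\ell_j\geq0,\ \norm{\tau_j}\leq\mu_j\Bigr\}.
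$$
A point $x$ is an \emph{equilibrium} if $g_j(x)\geq0$ for all $j$ and
$\nabla f(x)\in\mathcal F(x)$. The contacts are \emph{independent} if the linear
map $(\ell_j,\zeta_j)_j\mapsto\sum_j(\ell_jn_j-T_j^*\zeta_j)$ is injective. In
that case the cone above is already closed.

Our standing hypothesis concerns smoothness and damping.

\begin{assumption}
\label{ass:basic}
The gradient of $f\in C^1(\Hc)$ is locally Lipschitz continuous,
$\gamma,\beta\geq0$, and there is $\gamma_0>0$ such that
\begin{equation}
\label{eq:damping}
\gamma\norm{v}^2+\ip{\nabla f(x+\beta v)-\nabla f(x)}{v}
\geq\gamma_0\norm{v}^2\qquad(x,v\in\Hc).
\end{equation}
\end{assumption}

Inequality \eqref{eq:damping} holds for every $f$ if $\beta=0<\gamma$. More
generally, it holds if $f+\frac\kappa2\norm{\cdot}^2$ is convex for some
$\kappa\in\R$ with $\beta\kappa<\gamma$. This includes $\gamma=0<\beta$ when $f$
is strongly convex.

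\subsection{Energy Dissipation}

We separate the normal and tangential reactions. Set $N=2m$ and
$$
H_{2j-1}=\R n_j,\quad H_{2j}=\operatorname{range}T_j^*,\qquad
dR_{2j-1}=n_j\,d\lambda_j,\quad dR_{2j}=-T_j^*\tau_j\,d\lambda_j.
$$
Let $P_i$ be the orthogonal projection onto $H_i$. Equation \eqref{eq:model}
becomes
\begin{equation}
\label{eq:balance}
dv+G\,dt=\sum_{i=1}^NdR_i,\qquad R_i\text{ an $H_i$-valued measure}.
\end{equation}
With $|R_i|$ the total variation measure, define
\begin{equation}
\label{eq:D}
dD=\sum_{i=1}^N\norm{P_iv}\,d|R_i|+\sum_t\norm{v(t)-v(t^-)}^2\,\delta_t.
\end{equation}

We use the following chain rule \cite[Theorem~3.96]{AFP}. If $w$ has bounded
variation and $\Phi$ is $C^1$, the nonatomic part of $d(\Phi\circ w)$ is
$\nabla\Phi(w)$ paired with the nonatomic part of $dw$. Its atoms are the jumps
of $\Phi\circ w$.

\begin{proposition}
\label{prop:energy}
Under Assumption~\ref{ass:basic}, there is $\theta>0$ such that, along every
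solution with variable coefficients, $\E=f(x)+\frac12\norm v^2$ satisfies
\begin{equation}
\label{eq:energy}
d\E+\gamma_0\norm v^2\,dt+\theta\,dD\leq0.
\end{equation}
If the solution is bounded, then $D$ is a finite measure, $v(t)\to0$, and
$f(x(t))$ converges.
\end{proposition}

\begin{proof}
Choose $\theta\in(0,1/2]$ with
$\norm{T_jv}\geq\theta\norm{T_j}\norm{P_{2j}v}$ for all $j$ and $v$. Conditions
\eqref{eq:contact} and \eqref{eq:variable} give
$\ip{v}{dR_i}\leq-\theta\norm{P_iv}\,d|R_i|$. Since $v$ is right-continuous,
$$
d\bigl(\tfrac12\norm v^2\bigr)
=\ip{v}{dv}-\tfrac12\sum_t\norm{v(t)-v(t^-)}^2\,\delta_t.
$$
Substituting \eqref{eq:balance} and using \eqref{eq:damping}, we obtain
\eqref{eq:energy}.

If $x$ is bounded, then $\E$ decreases to a finite limit, $v$ is bounded and
square integrable, and $D$ is finite. The function $\norm v^2=2\E-2f(x)$ is the
sum of a convergent function and a Lipschitz function. Being integrable, it
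tends to zero. Hence $f(x(t))$ converges.
\end{proof}

% ============================================================================
\section{Convergence to Equilibrium}
\label{sec:convergence}

\subsection{Loaded Subspaces and Nondegeneracy}

For $S\subseteq\{1,\dots,N\}$, let $H_S=\sum_{i\in S}H_i$, with
$H_\varnothing=\{0\}$. The \emph{loaded subspace} of $p\in\Hc$ is
$$
V(p)=\bigcap\{H_S:\ p\in H_S\},
$$
with $V(p)=\Hc$ if no $H_S$ contains $p$. For independent contacts and
$p\in H_{\{1,\dots,N\}}$, it is the sum of those $H_i$ in which $p$ has a
nonzero component. The family $\mathcal V=\{V(p):p\in\Hc\}$ is finite. Since
the spaces $H_S$ are closed and finite in number,
\begin{equation}
\label{eq:lsc}
p\in V(p),\qquad V(p')\supseteq V(p)\quad\text{for all $p'$ close to $p$}.
\end{equation}
By equivalence of norms on $H_S$, there is $C_0>0$ such that the orthogonal
projection $P$ onto $V(p)$ satisfies
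\begin{equation}
\label{eq:locked}
\norm{Pv}\leq C_0\sum_{i\in S}\norm{P_iv}
\qquad\text{whenever }p\in H_S.
\end{equation}

The following condition excludes continua of critical points of $f$ on certain
affine subspaces.

\begin{assumption}
\label{ass:nondeg}
For all $V\in\mathcal V$, $a\in\Hc$, and $c\in\R$, the set
\begin{equation}
\label{eq:critical}
\{x\in a+V^\perp:\ \nabla f(x)\in V,\ f(x)=c\}
\end{equation}
is totally disconnected.
\end{assumption}

This assumption does not involve the friction coefficients, and it does not
require the equilibria to be isolated. If $f$ is strictly convex, a point of
\eqref{eq:critical} is the unique minimizer of $f$ on $a+V^\perp$, so the
assumption holds. It is also generic in the following sense.

\begin{proposition}
\label{prop:generic}
Let $f$ have a locally Lipschitz gradient. For Lebesgue-almost every polynomial
$q$ of degree at most $2d+1$, the function $f_q(x)=f(x)+q(x)e^{-\norm x^2}$
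satisfies Assumption~\ref{ass:nondeg}. If $f$ satisfies
Assumption~\ref{ass:basic}, so does $f_q$ for all sufficiently small $q$.
\end{proposition}

See Appendix~\ref{app:generic} for the proof.

\subsection{Length Estimate in the Loaded Directions}

We begin with a topological lemma. It will be applied first to velocities and
then to positions.

\begin{lemma}
\label{lem:continuum}
Let $z^k:J_k\to\Hc$ be uniformly bounded right-continuous functions with left
limits, defined on compact intervals. Suppose that the largest jump of $z^k$
tends to zero and that $\inf_k\diam z^k(J_k)>0$. Let $\nu:\Hc\to\N$ be bounded.
Then there is $\bar z\in\Hc$ with the following property. For every small
$\delta>0$, along a subsequence there are compact intervals $I_k\subseteq J_k$
such that $z^k(I_k)\subseteq\bar z+2\delta\B$ and $z^k(I_k)$ converges in the
Hausdorff distance to a compact connected set $K$ satisfying
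$$
\bar z\in K,\qquad K\neq\{\bar z\},\qquad \nu\leq\nu(\bar z)\ \text{ on }K.
$$
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of cluster points of all sequences $z^k(t_k)$ with
$t_k\in J_k$. Choose $\bar z$ maximizing $\nu$ on $\Omega$, and a subsequence
with $z^k(t_k)\to\bar z$. If $2\delta<\inf_k\diam z^k(J_k)$, the curve $z^k$
leaves $\bar z+\delta\B$ before or after $t_k$. Since the jumps tend to zero,
for large $k$ there is a compact interval $I_k$ with endpoint $t_k$ whose image
lies in $\bar z+2\delta\B$ and contains a point at distance at least $\delta$
from $\bar z$. By Blaschke's selection theorem, a subsequence of these images
converges to a compact set $K\subseteq\Omega$. It contains $\bar z$ and another
point. The set $z^k(I_k)$ cannot be split into two nonempty parts whose distance
exceeds the largest jump of $z^k$. Hence $K$ is connected.
\end{proof}

In the rest of this subsection, $v$ is any right-continuous function of bounded
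variation satisfying \eqref{eq:balance} with a bounded measurable $G$, and $D$
is given by \eqref{eq:D}. No sign condition on the measures $R_i$ is used.

The next lemma is the main step. It shows that a peak of height $\varepsilon$
in the loaded velocity forces a dissipation of order $\varepsilon^2$, whatever
the size of the other components of the velocity.

\begin{lemma}
\label{lem:peak}
Let $p\in\Hc$, and let $P$ be the orthogonal projection onto $V(p)$. There is
$\eta\in(0,1)$, depending only on $p$ and the spaces $H_i$, with the following
property. Suppose that $\varepsilon=\norm{Pv(t_0)}>0$ and that
$$
\norm{Pv}\leq2\varepsilon,\qquad\norm{G-p}\leq\eta
\qquad\text{on }J=[t_0-\varepsilon/\eta,\ t_0+\varepsilon/\eta].
$$
Then $D(J)\geq\eta\varepsilon^2$.
\end{lemma}

\begin{proof}
Replacing $v(t)$ by $\varepsilon^{-1}v(t_0+\varepsilon t)$ and $G(t)$ by
$G(t_0+\varepsilon t)$ preserves the form of \eqref{eq:balance} and divides the
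mass of $D$ by $\varepsilon^2$. If the lemma is false, there are therefore
$(v^k,G^k,R_i^k)$ on $[-k,k]$ with
$$
\norm{Pv^k(0)}=1,\qquad\norm{Pv^k}\leq2,\qquad
\norm{G^k-p}\leq\frac1k,\qquad D^k([-k,k])\leq\frac1k.
$$
The jumps of $v^k$ are at most $k^{-1/2}$.

\smallskip\noindent\emph{Step 1: a local conservation law.}
Given base times $t_k$, set $u^k=v^k-v^k(t_k)$. Along a subsequence, there is a
set $S_0$ of indices such that $P_iv^k(t_k)\to c_i$ for $i\in S_0$, while
$\norm{P_iv^k(t_k)}\to+\infty$ for $i\notin S_0$. Define
$$
S(u)=\{i\in S_0:\ P_iu+c_i=0\}\qquad(u\in\Hc).
$$
Given $\bar u\in\Hc$, choose $\rho=\rho(\bar u)>0$ such that
$\norm{P_i\bar u+c_i}\geq3\rho$ for all $i\in S_0\setminus S(\bar u)$. Then
$S(u)\subseteq S(\bar u)$ on $\bar u+\rho\B$.

Let $I_k$ be intervals of bounded length with
$u^k(I_k)\subseteq\bar u+\rho\B$. For $i\notin S(\bar u)$ and large $k$, we have
$\norm{P_iv^k}\geq\rho$ on $I_k$, and so $|R_i^k|(I_k)\leq1/(k\rho)$.
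Integration of \eqref{eq:balance} gives
\begin{equation}
\label{eq:conservation}
\sup_{s,t\in I_k}
\dist\bigl(u^k(t)-u^k(s)+(t-s)p,\ H_{S(\bar u)}\bigr)\longrightarrow0.
\end{equation}

\smallskip\noindent\emph{Step 2: equicontinuity.}
We claim that $\diam v^k(J_k)\to0$ whenever the lengths of the compact intervals
$J_k\subseteq[-k,k]$ tend to zero. Otherwise, pass to a subsequence along which
the diameters are bounded away from zero. Since the jumps tend to zero, we may
shorten $J_k$ so that the diameters are also bounded above. Take base times
$t_k\in J_k$ in Step~1, and apply Lemma~\ref{lem:continuum} to $u^k$ with
$\nu(u)=N-\#S(u)$. We obtain a point $\bar u$ and, for a small $\delta$ with
$2\delta\leq\rho(\bar u)$, a set $K\neq\{\bar u\}$ containing $\bar u$.

For $u\in K$, the relations $S(u)\subseteq S(\bar u)$ and
$\nu(u)\leq\nu(\bar u)$ force $S(u)=S(\bar u)$. Thus
$K-\bar u\subseteq H_{S(\bar u)}^\perp$. On the other hand,
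\eqref{eq:conservation} gives $K-\bar u\subseteq H_{S(\bar u)}$, because the
lengths of the intervals tend to zero. Hence $K=\{\bar u\}$, a contradiction.

\smallskip\noindent\emph{Step 3: the limit motion.}
Now take $t_k=0$ in Step~1. By Step~2 and the Arzel\`a--Ascoli argument, a
subsequence of $u^k$ converges locally uniformly to a continuous function
$u:\R\to\Hc$. Let $Z_S=\{t:S(u(t))=S\}$, and let $Q_S$ be the orthogonal
projection onto $H_S^\perp$. Fix $t\in Z_S$. By \eqref{eq:conservation} with
$\bar u=u(t)$, we have $u(t')-u(t)+(t'-t)p\in H_S$ for all $t'$ close to $t$. If
also $t'\in Z_S$, then $u(t')-u(t)\in H_S^\perp$, and therefore
$$
u(t')-u(t)=-(t'-t)Q_Sp.
$$
Thus each $Z_S$ is a countable disjoint union of Borel sets, on each of which
$u$ agrees with an affine function of slope $-Q_Sp$. For a unit vector $e$ and
$a<b$, the image of $[a,b]$ under $\ip{e}{u(\cdot)}$ consequently has measure at
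most $\norm p(b-a)$. This image is an interval, since $u$ is continuous. It
follows that $u$ is Lipschitz continuous, and that
$$
\dot u=-Q_Sp\qquad\text{almost everywhere on }Z_S.
$$

\smallskip\noindent\emph{Step 4: the contradiction.}
Along a further subsequence $Pv^k(0)$ converges. Then $Pv^k$ converges to
$w=w(0)+Pu$, with $\norm{w(0)}=1$ and $\norm w\leq2$. Since $Pp=p$, the bounded
function $\chi=\ip pw$ satisfies
$$
\dot\chi=\ip{p}{\dot u}=-\norm{Q_Sp}^2\qquad\text{almost everywhere on }Z_S.
$$
If $t\in Z_S$, then $P_iv^k(t)\to0$ for $i\in S$. If moreover $Q_Sp=0$, then
\eqref{eq:locked} gives $w(t)=0$. There are finitely many sets $S$. Hence
$\chi$ is nonincreasing, and there is $c>0$ such that $\dot\chi\leq-c$ almost
everywhere on $\{w\neq0\}$.

As $\chi$ is bounded, the set $\{w\neq0\}$ has finite measure. We can thus find
$a<0<b$ with $w(a)=w(b)=0$. Then $\chi(a)=\chi(b)=0$. This is impossible,
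because $w\neq0$ near the origin.
\end{proof}

A covering argument turns this local statement into a length estimate.

\begin{proposition}
\label{prop:loaded-length}
Let $p$, $P$, and $\eta$ be as in Lemma~\ref{lem:peak}. If
$\norm{G-p}\leq\eta$ on $[a,b]$, then
\begin{equation}
\label{eq:loaded-length}
\int_a^b\norm{Pv}\,dt\leq\frac{40}{\eta^2}
\Bigl(D([a,b])+\sup_{[a,b]}\norm{Pv}^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Set $\varphi=\norm{Pv}$ and $J_t=[t-\varphi(t)/\eta,\,t+\varphi(t)/\eta]$. Call
$t\in[a,b]$ a peak if $\varphi(t)>0$ and $\varphi\leq2\varphi(t)$ on
$J_t\cap[a,b]$. If $\varphi(t)>0$ and $t$ is not a peak, move to a point
$t'\in J_t\cap[a,b]$ with $\varphi(t')>2\varphi(t)$, and repeat. Since $\varphi$
is bounded, this ends at a peak $s$. The successive moves are dominated by a
geometric series with sum $\varphi(s)/\eta$. Thus every $t$ with $\varphi(t)>0$
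lies in $J_s$ for a peak $s$ with $\varphi(t)\leq\varphi(s)$.

Vitali's covering lemma gives peaks $s_l$ with disjoint intervals $J_{s_l}$ and
the following property: for each peak $s$ there is $l$ such that
$\varphi(s)\leq2\varphi(s_l)$ and $J_s$ lies in the fivefold enlargement of
$J_{s_l}$. Therefore
$$
\int_a^b\varphi\,dt\leq\frac{20}{\eta}\sum_l\varphi(s_l)^2.
$$
At most two of the intervals $J_{s_l}$ are not contained in $[a,b]$. For the
others, Lemma~\ref{lem:peak} gives $\varphi(s_l)^2\leq D(J_{s_l})/\eta$. Summing
proves \eqref{eq:loaded-length}.
\end{proof}

\subsection{Limit Equilibrium}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:nondeg} hold. Let the
contact data $(n_j,b_j,T_j,\mu_j)_{j\leq m}$ be otherwise arbitrary. For every
bounded solution of \eqref{eq:model}, with constant or variable coefficients,
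there is an equilibrium $x_\infty$ such that
$$
x(t)\to x_\infty,\qquad v(t)\to0\qquad(t\to+\infty).
$$
Moreover, the orthogonal projection of the trajectory onto
$V(\nabla f(x_\infty))$ has finite length.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:energy}, the measure $D$ is finite, $v(t)\to0$, and
$f(x(t))$ tends to some number $c$. In particular $G(t)-\nabla f(x(t))\to0$.

Suppose that $x$ does not converge. Then there are compact intervals
$J_k\subseteq[k,+\infty)$ with $\inf_k\diam x(J_k)>0$. Apply
Lemma~\ref{lem:continuum} with $\nu(z)=\dim V(\nabla f(z))$, and let $\bar x$ be
the resulting point. Set $p=\nabla f(\bar x)$ and $V=V(p)$, and let $P,\eta$ be
as in Lemma~\ref{lem:peak}. By \eqref{eq:lsc}, we can choose $\delta$ so small
that
$$
\norm{\nabla f(z)-p}\leq\eta/2,\qquad V(\nabla f(z))\supseteq V
\qquad(z\in\bar x+2\delta\B).
$$
Let $I_k$ and $K$ be given by Lemma~\ref{lem:continuum} for this $\delta$.

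For $z\in K$, the inequality $\nu(z)\leq\nu(\bar x)$ gives $V(\nabla f(z))=V$,
and hence $\nabla f(z)\in V$. Also $f(z)=c$. For large $k$ we have
$\norm{G-p}\leq\eta$ on $I_k$. Proposition~\ref{prop:loaded-length} then shows
that $\int_{I_k}\norm{Pv}\,dt\to0$, so $K\subseteq\bar x+V^\perp$. Thus $K$ is a
connected subset of a set of the form \eqref{eq:critical}, and it has more than
one point. This contradicts Assumption~\ref{ass:nondeg}. Hence $x(t)$ converges
to a point $x_\infty$.

If $g_j(x_\infty)>0$, then $\lambda_j$ vanishes at large times. For large $t$,
integration of \eqref{eq:model} over $(t,t+1]$ therefore gives
$$
v(t+1)-v(t)+\int_t^{t+1}G\,ds\in\mathcal F(x_\infty).
$$
In the limit, $\nabla f(x_\infty)\in\mathcal F(x_\infty)$. The last assertion
follows from Proposition~\ref{prop:loaded-length} with
$p=\nabla f(x_\infty)$, $a$ large, and $b\to+\infty$.
\end{proof}

For a strongly convex potential, the hypotheses reduce to the presence of some
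damping.

\begin{corollary}
Let $f$ be strongly convex with locally Lipschitz gradient, and let
$\gamma,\beta\geq0$ with $\gamma+\beta>0$. Then every solution of
\eqref{eq:model}, with constant or variable coefficients, converges to an
equilibrium.
\end{corollary}

\begin{proof}
Both assumptions hold. Solutions are bounded, because $f$ is coercive and $\E$
is nonincreasing.
\end{proof}

The corollary covers every finite linear elastic structure with positive
definite mass and stiffness matrices and Rayleigh damping, under a constant
load and in frictional contact with flat obstacles.

\begin{remark}
The proof that $x$ converges uses the contact law only through
\eqref{eq:balance} and \eqref{eq:energy}. It therefore applies to any contact or
impact law for which \eqref{eq:energy} holds with some $\theta>0$. Examples are
the unshifted contact condition combined with the shifted gradient, and
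bilateral friction $\sum_jr_j(t,x)\norm{T_jv}$ with thresholds $r_j\geq0$ that
may vanish.
\end{remark}

% ============================================================================
\section{Orthogonal Contacts: Well-Posedness, Finite Length, and Finite-Time
Sticking}
\label{sec:orthogonal}

This section uses the following geometric condition. It describes interacting
particles, each of which can touch at most one plane.

\begin{assumption}
\label{ass:orthogonal}
The spaces $H_1,\dots,H_N$ are mutually orthogonal, $\norm{n_j}=1$, and
$T_jT_j^*=\Id$.
\end{assumption}

We denote by $H_{N+1}$ the orthogonal complement of their sum, by $P_{N+1}$ the
corresponding projection, and we set $R_{N+1}=0$.

\subsection{Well-Posedness for a Positive Shift}

A positive shift removes the impacts and gives uniqueness without analyticity.

\begin{theorem}
\label{thm:wellposed}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:orthogonal} hold, that
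$f$ is bounded below, and that $\beta>0$. Let the constants $\mu_j\geq0$ be
arbitrary. For all initial data with $g_j(x(0))\geq0$ and $g_j(y(0))\geq0$ for
every $j$, problem \eqref{eq:model}, \eqref{eq:contact}, \eqref{eq:coulomb} has
a unique solution. Its velocity is locally Lipschitz continuous. On bounded
time intervals, $(x,v)$ depends locally Lipschitz continuously on the initial
data.
\end{theorem}

\begin{proof}
Set $w_j=g_j(y)/\beta$, $u_j=T_jv$, $u_0=P_{N+1}v$, and
$F_j=\ip{n_j}{G-v/\beta}$. The state $Z=(x,u_0,(w_j,u_j)_{j})$ is an invertible
affine function of $(x,v)$. The equations become $\dot x=v$,
$\dot u_0=-P_{N+1}G$, and
\begin{equation}
\label{eq:split}
dw_j=d\lambda_j-F_j\,dt,\qquad du_j=-\tau_j\,d\lambda_j-T_jG\,dt.
\end{equation}
The contact conditions reduce to $w_j\geq0$, with $w_j=0$ $\lambda_j$-almost
everywhere. Indeed, $(e^{t/\beta}g_j(x))'=e^{t/\beta}w_j\geq0$ preserves the
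sign of $g_j(x)$.

An atom of $\lambda_j$ at $t$ would give $w_j(t)>w_j(t^-)\geq0$, so there are no
atoms. For a prescribed continuous $F_j$, Skorokhod's reflection lemma
\cite[Lemma~3.6.14]{KS} states that the problem for $(w_j,\lambda_j)$ has exactly
one solution, namely
$$
\lambda_j((0,t])=\max_{0\leq s\leq t}\Bigl(\int_0^sF_j-w_j(0)\Bigr)_+ .
$$
Thus $d\lambda_j=\ell_j\,dt$ with $\ell_j$ locally bounded. For prescribed
$\ell_j$ and $G$, the inclusion
$\dot u_j+\mu_j\ell_j\,\partial\norm{\cdot}(u_j)\ni-T_jG$ has a locally Lipschitz
solution. To obtain it, replace the norm by
$(\norm{\cdot}^2+\varepsilon^2)^{1/2}$ and pass to the limit in the approximate
solutions, whose derivatives are bounded independently of $\varepsilon$.

Consider two sets of prescribed data, and denote differences by $\Delta$.
Almost everywhere,
\begin{equation}
\label{eq:L1}
\frac{d}{dt}|\Delta w_j|+|\Delta\ell_j|\leq|\Delta F_j|,\qquad
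\frac{d}{dt}\norm{\Delta u_j}\leq\mu_j|\Delta\ell_j|+\norm{\Delta G}.
\end{equation}
The first inequality is the classical $W^{1,1}$ estimate for the stop operator
\cite{BS}. To check it, note that where $\Delta w_j\neq0$ the solution with the
larger $w_j$ has no reaction, so
$\operatorname{sgn}(\Delta w_j)\Delta\ell_j=-|\Delta\ell_j|$. Almost everywhere
on $\{\Delta w_j=0\}$, one has $\Delta\ell_j=\Delta F_j$. The second inequality
follows from the monotonicity of $\partial\norm{\cdot}$.

Use the norm
$|Z|=\norm x+\norm{u_0}+\sum_j\bigl((1+\mu_j)|w_j|+\norm{u_j}\bigr)$. With these
weights, the terms $|\Delta\ell_j|$ in \eqref{eq:L1} can be discarded. Given a
continuous path $\widetilde Z$, compute $v,G,F_j$ from it, and let $Z$ be the
solution with these prescribed data. For paths in a bounded set,
$$
|\Delta Z(t)|\leq|\Delta Z(0)|+C\int_0^t|\Delta\widetilde Z(s)|\,ds.
$$
Picard iteration gives local existence. Gronwall's lemma gives uniqueness and
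Lipschitz dependence. By \eqref{eq:energy} the velocity remains bounded, so the
solution is global.
\end{proof}

\subsection{A Length Bound Independent of Friction}

The estimate of \cite{Adly} bounds the length by the initial energy divided by
the friction threshold. The next bound involves no threshold.

\begin{theorem}
\label{thm:length}
Suppose that Assumption~\ref{ass:orthogonal} holds. Let $f$ be
$\alpha$-strongly convex with $L$-Lipschitz gradient, and let
$\gamma,\beta\geq0$ with $\gamma+\beta>0$. There is $C>0$, depending only on
$(\alpha,L,\gamma,\beta)$, such that every solution with constant or variable
coefficients satisfies
$$
\int_0^{+\infty}\norm{v(t)}\,dt
\leq C^{m+1}\bigl(\norm{v(0)}+\norm{\nabla f(x(0))}\bigr).
$$
\end{theorem}

\begin{proof}
Let $I=\{1,\dots,N+1\}$ and $p=\nabla f(x)$. Subscripts $i$ and $S\subseteq I$
denote orthogonal projections onto $H_i$ and $H_S$, and $S^c=I\setminus S$. Set
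$z_i=(\norm{v_i}^2+\norm{p_i}^2)^{1/2}$. All constants below depend only on
$(\alpha,L,\gamma,\beta)$. Under Assumption~\ref{ass:orthogonal},
\begin{equation}
\label{eq:blocks}
dv_i+G_i\,dt=dR_i,\qquad\ip{v_i}{dR_i}=-\norm{v_i}\,d|R_i|.
\end{equation}

\smallskip\noindent\emph{Step 1: an energy for each group of blocks.}
Let $x^S$ minimize $f$ on $x+H_S$, and set $W_S(x)=f(x)-f(x^S)$. Then
$$
\frac{\norm{p_S}^2}{2L}\leq W_S(x)\leq\frac{\norm{p_S}^2}{2\alpha},\qquad
\norm{x-x^S}\leq\frac{\norm{p_S}}{\alpha}.
$$
The function $W_S$ is $C^1$, with $\nabla W_S(x)=\nabla f(x)-\nabla f(x^S)$ and
$\nabla f(x^S)\perp H_S$. Hence
\begin{equation}
\label{eq:WS}
\frac{d}{dt}W_S(x)\leq\ip{p_S}{v_S}+\frac L\alpha\norm{p_S}\norm{v_{S^c}}.
\end{equation}

For $a,b\in\Hc$, put $\varrho=(\norm a^2+\norm b^2)^{1/2}$ and
$\psi(a,b)=\norm a\ip ab/\varrho$, with $\psi(0,0)=0$. This function is $C^1$.
For $a\neq0$,
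$$
\nabla_a\psi=\frac{\norm a}{\varrho}\,b
+\frac{\norm b^2\ip ab}{\varrho^3\norm a}\,a,\qquad
\nabla_b\psi=\frac{\norm a}{\varrho}\Bigl(a-\frac{\ip ab}{\varrho^2}\,b\Bigr).
$$
Consequently
\begin{equation}
\label{eq:psi}
|\psi|\leq\norm a^2,\quad\norm{\nabla_a\psi}\leq2\norm a,\quad
\norm{\nabla_b\psi}\leq\norm a,\quad
\ip{\nabla_a\psi}{b}\geq\varrho\norm a-\norm a^2.
\end{equation}
Let $\gamma_0=\gamma+\alpha\beta$, $\Gamma=\gamma+L\beta$, and
$\varepsilon=\min\{1/4,\ \gamma_0/(1+2\Gamma+L)\}$. Define
$$
\E_S=W_S(x)+\sum_{i\in S}
\Bigl(\frac12\norm{v_i}^2+\varepsilon\psi(v_i,p_i)\Bigr).
$$
There are $c_1,c_2>0$ such that
\begin{equation}
\label{eq:equivalence}
c_1\sum_{i\in S}z_i^2\leq\E_S\leq c_2\sum_{i\in S}z_i^2.
\end{equation}

The reactions do not increase $\E_S$. For their nonatomic parts this follows
from \eqref{eq:blocks} and $\varepsilon\norm{\nabla_a\psi}\leq\norm a$. At a
jump of $v_i$ of size $s$, the term $\frac12\norm{v_i}^2$ decreases by
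$s\norm{v_i(t)}+s^2/2$. By \eqref{eq:psi}, $\psi$ changes by at most twice this
amount.

Write $G=p+B$. Then $\norm B\leq\Gamma\norm v$ and
$\norm{\dot p}\leq L\norm v$ almost everywhere. Adding and subtracting
$\nabla f(x+\beta v_S)$ gives
$\ip{B}{v_S}\geq\gamma_0\norm{v_S}^2-L\beta\norm{v_S}\norm{v_{S^c}}$. By
\eqref{eq:psi}, the terms $G$ and $\dot p$ contribute at most
$$
-\sum_{i\in S}z_i\norm{v_i}+\norm{v_S}^2+(2\Gamma+L)\norm{v_S}\norm v
$$
to the derivative of $\sum_{i\in S}\psi(v_i,p_i)$. Together with \eqref{eq:WS}
and the choice of $\varepsilon$, this yields a constant $c_3$ such that
\begin{equation}
\label{eq:group}
d\E_S\leq e_S\,dt,\qquad
e_S=-\varepsilon\sum_{i\in S}z_i\norm{v_i}
+c_3\sqrt{\E_S}\sum_{i\notin S}\norm{v_i}.
\end{equation}

\smallskip\noindent\emph{Step 2: choice of a group at each scale.}
Let $c_4=1/(2\sqrt{c_2})$. Choose $A\geq2$ so large that
$A^2-1-c_2/c_1\geq A^2/4$ and $\varepsilon c_4A\geq2c_3+1$. For $\sigma>0$, set
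$$
U_\sigma(t)=\min_{S\subseteq I}
\Bigl\{\E_S(t)+\sigma^2\bigl(A^{2(N+1)}-A^{2\#S}\bigr)\Bigr\}.
$$
Let $S_\sigma=S_\sigma(t)$ be the first minimizer in a fixed ordering of the
subsets. Comparing the minimization problems for two values of $\sigma$ shows
that $\#S_\sigma$ is nondecreasing in $\sigma$. If $\#S_\sigma=k$, then
\begin{equation}
\label{eq:gap}
\sqrt{\E_{S_\sigma}}\leq\sigma A^k,\qquad
z_i\geq c_4\sigma A^{k+1}\quad(i\notin S_\sigma).
\end{equation}
The first inequality follows by comparison with the empty set. For the second,
comparison with $S_\sigma\cup\{i\}$ and \eqref{eq:equivalence} give
$$
\sigma^2A^{2k}(A^2-1)\leq\E_{S_\sigma\cup\{i\}}
\leq\frac{c_2}{c_1}\sigma^2A^{2k}+c_2z_i^2.
$$

Fix $T>0$. By \eqref{eq:group}, all the functions $\E_S$ become nonincreasing on
$[0,T]$ after subtraction of one linear function. The same is then true of
$U_\sigma$, so $U_\sigma(T)-U_\sigma(0)\leq\int_0^TU_\sigma'$. At a time where
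all these functions are differentiable, $U_\sigma'=\E_S'$ for every minimizer
$S$. Since $U_\sigma\geq0$, we obtain
\begin{equation}
\label{eq:scale}
-U_\sigma(0)\leq\int_0^Te_{S_\sigma(t)}(t)\,dt.
\end{equation}

\smallskip\noindent\emph{Step 3: integration over the scales.}
Fix $t$ and $i$ with $v_i(t)\neq0$, and let
$\Sigma=\{\sigma>0:i\notin S_\sigma\}$. By \eqref{eq:equivalence} and
\eqref{eq:gap}, $\Sigma$ contains all small $\sigma$. Let $k$ be the largest
value of $\#S_\sigma$ on $\Sigma$. The monotonicity of $\#S_\sigma$ and
\eqref{eq:gap} give $\sup\Sigma\leq z_i/(c_4A^{k+1})$. Therefore
$$
z_i\int_{(0,+\infty)\setminus\Sigma}\frac{d\sigma}{\sigma^2}\geq c_4A^{k+1}.
$$
On the set where $\#S_\sigma=l$, the quantity $\sqrt{\E_{S_\sigma}}$ has the
constant value $\rho_l=\min_{\#S=l}\sqrt{\E_S}$, and $\sigma\geq\rho_l/A^l$.
Therefore
$$
\int_\Sigma\sqrt{\E_{S_\sigma}}\,\frac{d\sigma}{\sigma^2}
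\leq\sum_{l=0}^kA^l\leq2A^k.
$$
Since $2c_3A^k-\varepsilon c_4A^{k+1}\leq-1$, summation over $i$ gives
$$
\int_0^{+\infty}e_{S_\sigma}\frac{d\sigma}{\sigma^2}
\leq-\sum_{i\in I}\norm{v_i}\leq-\norm v.
$$

We now integrate \eqref{eq:scale} against $\sigma^{-2}d\sigma$. The order of
integration can be exchanged, because the positive terms are integrable by the
preceding bound. Since $U_\sigma\leq\min\{\E_I,\ \sigma^2A^{2(N+1)}\}$,
$$
\int_0^T\norm v\,dt\leq\int_0^{+\infty}U_\sigma(0)\frac{d\sigma}{\sigma^2}
\leq2A^{N+1}\sqrt{\E_I(0)}.
$$
The result follows from \eqref{eq:equivalence} and $N=2m$.
\end{proof}

\begin{remark}
The reactions enter this proof only through \eqref{eq:blocks}. With the single
block $H_1=\Hc$, it applies to the model of \cite{Adly} with
$\phi=r\norm{\cdot}$. For $f$ as in Theorem~\ref{thm:length}, the resulting
length bound is uniform as $r\downarrow0$.
\end{remark}

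\subsection{Finite-Time Sticking}

Once convergence is known, the extinction argument of \cite{AAC,Adly} can be
applied to each contact.

\begin{theorem}
\label{thm:sticking}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:orthogonal} hold, and let
a solution with constant coefficients converge to $x_\infty$. If
\begin{equation}
\label{eq:strict}
\norm{T_j\nabla f(x_\infty)}<\mu_j\ip{n_j}{\nabla f(x_\infty)},
\end{equation}
then $g_j(y(t))=0$ and $T_jv(t)=0$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
For $\beta>0$, define $w_j$ and $F_j$ as in the proof of
Theorem~\ref{thm:wellposed}. For $\beta=0$, set $w_j=\ip{n_j}{v}$ and
$F_j=\ip{n_j}{G}$. In both cases \eqref{eq:split} holds. Since $v(t)\to0$, we
have $F_j(t)\to\ip{n_j}{\nabla f(x_\infty)}>0$. We consider only times so large
that $F_j\geq c>0$.

If $\beta>0$, then $w_j$ is continuous and nonnegative, and $\dot w_j\leq-c$
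wherever $w_j>0$. Hence $w_j$ eventually vanishes identically.

If $\beta=0$, the gap $g_j(x)$ has second derivative at most $-c$ wherever it is
positive, so it reaches zero. Suppose that it later becomes positive, on an
interval with left endpoint $t_1$ where it vanishes. Concavity gives
$w_j(t_1)>0$, whereas $w_j(t_1^-)\leq0$. Then $\lambda_j$ has an atom at $t_1$,
contrary to \eqref{eq:contact}. Hence the gap and $w_j$ eventually vanish
identically.

In both cases, $d\lambda_j=F_j\,dt$ at large times. By \eqref{eq:split} and
\eqref{eq:strict}, there is $\varepsilon>0$ such that
$$
\frac{d}{dt}\norm{T_jv}\leq-\mu_jF_j+\norm{T_jG}\leq-\varepsilon
$$
for almost every large $t$ with $T_jv(t)\neq0$. Thus $T_jv$ reaches zero and
remains there.
\end{proof}

If $H_{N+1}=\{0\}$ and \eqref{eq:strict} holds at every contact, the shifted
point $y$ is therefore constant after a finite time.

% ============================================================================
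\section{Semi-Implicit Discretization and Convergence of the Iterates}
\label{sec:discrete}

We return to general contacts. We add the reactions, treated implicitly as in
\cite{Moreau}, to the discretization of \cite{Adly}. Let $h>0$, set
$y_k=x_k+\beta v_k$, and assume that $g_j(x_0)\geq0$ for all $j$. The scheme is
\begin{equation}
\label{eq:scheme}
\left\{
\begin{aligned}
&\frac{v_{k+1}-v_k}{h}+\gamma v_{k+1}+\nabla f(y_k)
=\sum_{j=1}^m\ell_{j,k}(n_j-T_j^*\tau_{j,k}),\qquad x_{k+1}=x_k+hv_{k+1},\\
&\ell_{j,k}\geq0,\quad g_j(y_{k+1})\geq0,\quad\ell_{j,k}\,g_j(y_{k+1})=0,\quad
\tau_{j,k}\in\mu_j\,\partial\norm{\cdot}(T_jv_{k+1}).
\end{aligned}
\right.
\end{equation}
Since $y_{k+1}=x_k+(h+\beta)v_{k+1}$, the point $x_{k+1}$ lies between $x_k$ and
$y_{k+1}$. Hence $g_j(x_k)\geq0$ for all $k$, and $\ell_{j,k}>0$ implies
$\ip{n_j}{v_{k+1}}\leq0$.

\begin{remark}
For independent contacts, every step is solvable, by the classical fixed-point
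argument on the thresholds. Set $q=v_k-h\nabla f(y_k)$. For $s\in\R_+^m$, let
$v(s)$ minimize
$$
\frac{1+h\gamma}{2}\norm v^2-\ip qv+h\sum_j\mu_js_j\norm{T_jv}
$$
under the constraints $g_j(x_k+(h+\beta)v)\geq0$. The map $v(\cdot)$ is
continuous, and $\norm{v(s)}\leq2\norm q$ because $0$ is feasible. The
optimality condition reads
$(1+h\gamma)v-q=h\sum_j(\ell_jn_j-s_jT_j^*\tau_j)$ with $\ell\in\R_+^m$. By
independence, $\ell=\ell(s)$ is an affine function of $v(s)$. Brouwer's theorem
gives $s$ with $\ell(s)=s$.
\end{remark}

\begin{theorem}
\label{thm:discrete}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:nondeg} hold, that
$\nabla f$ is $L$-Lipschitz continuous, and that
$$
hL(1+L\beta^2)<2\gamma_0.
$$
Then every bounded sequence $(x_k)$ satisfying \eqref{eq:scheme} converges to
an equilibrium. If the contacts are independent, each reaction
$(\ell_{j,k},\ell_{j,k}\tau_{j,k})$ has a limit $(\ell_j,\zeta_j)$. If in
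addition $\norm{\zeta_j}<\mu_j\ell_j$, then $g_j(y_k)=0$ and $T_jv_k=0$ for all
large $k$.
\end{theorem}

\begin{proof}
Write the right-hand side of the first equation as $\sum_iR_{i,k}$, with the
normal and tangential reactions $R_{i,k}\in H_i$ as in Section~\ref{sec:model}.
Set $D_k=\sum_i\norm{R_{i,k}}\norm{P_iv_{k+1}}$ and
$\E_k=f(x_k)+\frac12\norm{v_k}^2$. Pair the equation with $hv_{k+1}$. Replacing
$\nabla f(y_k)$ by $\nabla f(x_k+\beta v_{k+1})$ produces an error of at most
$$
hL\beta\norm{v_{k+1}-v_k}\norm{v_{k+1}}
\leq\tfrac12\norm{v_{k+1}-v_k}^2+\tfrac12h^2L^2\beta^2\norm{v_{k+1}}^2.
$$
Inequality \eqref{eq:damping} and the descent lemma then give
$$
\E_{k+1}-\E_k+h\Bigl(\gamma_0-\frac{hL(1+L\beta^2)}{2}\Bigr)\norm{v_{k+1}}^2
+h\theta D_k\leq0.
$$
Thus $\sum_kD_k<+\infty$, $v_k\to0$, and $f(x_k)$ converges. The equation also
gives $\sum_iR_{i,k}-\nabla f(x_k)\to0$.

Given $p$, choose $\eta>0$ so small that $\dist(p,H_S)\leq(N+1)\eta$ implies
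$p\in H_S$. If $\norm{\sum_iR_{i,k}-p}\leq\eta$, this applies to
$S=\{i:\norm{R_{i,k}}\geq\eta\}$. By \eqref{eq:locked}, the projection $P$ onto
$V(p)$ then satisfies
$$
\norm{P(x_{k+1}-x_k)}\leq\frac{C_0h}{\eta}\,D_k.
$$
With this estimate in place of Proposition~\ref{prop:loaded-length}, the proof
of Theorem~\ref{thm:main} applies to $t\mapsto x_{\lfloor t\rfloor}$, whose
jumps tend to zero. Hence $x_k\to x_\infty$, and
$\nabla f(x_\infty)=\lim_k\sum_iR_{i,k}\in\mathcal F(x_\infty)$.

For independent contacts, convergence of the total reaction implies convergence
of each reaction. If $\norm{\zeta_j}<\mu_j\ell_j$, then $\ell_{j,k}>0$ and
$\norm{\tau_{j,k}}<\mu_j$ for large $k$. The second line of \eqref{eq:scheme}
gives the last assertion.
\end{proof}

% ============================================================================
\section{Sharpness}
\label{sec:sharpness}

All three examples obey the Coulomb law \eqref{eq:coulomb} with constant
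coefficients. They are constructed in Appendix~\ref{app:sharpness}. The first
shows that Theorems~\ref{thm:length} and~\ref{thm:sticking} do not extend to
coupled contacts.

\begin{proposition}
\label{prop:infinite-length}
Let $\beta=0$ and $\gamma=1$. There are a strongly convex quadratic function in
dimension three and two independent contacts for which some solution has
infinite length. Along this solution, the first contact slips at arbitrarily
late times, although its reaction at the limit equilibrium lies in the interior
of its Coulomb cone.
\end{proposition}

This example lies in the Painlev\'e regime, and the solution is not the only one
with its initial data. The second example shows that analyticity cannot replace
Assumption~\ref{ass:nondeg}.

\begin{proposition}
\label{prop:polynomial}
Let $\beta=0$, $\gamma=1$, and $\mu>0$. There are a polynomial $f$ on $\R^8$ and
three orthogonal contacts with coefficient $\mu$ for which some smooth bounded
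solution does not converge. Its normal reactions are bounded away from zero.
\end{proposition}

The third example shows that \eqref{eq:damping} cannot be omitted, although no
such condition is needed when the threshold is constant \cite{Adly}.

\begin{proposition}
\label{prop:periodic}
Let $\beta>0$, $\gamma\geq0$, and $\mu>0$. There is $f\in C_c^\infty(\R^3)$ such
that the system with one plane obstacle and coefficient $\mu$ has a nonconstant
smooth periodic solution. Its normal reaction is positive at all times.
\end{proposition}

% ============================================================================
\section{Conclusion}

For flat obstacles, the mechanical question raised in \cite{Adly} has the
following answer. Convergence of bounded motions survives the passage to
Coulomb's law, for all friction coefficients and all couplings, provided that
the damping is uniformly positive and the potential is nondegenerate. Finite
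length and finite-time sticking survive for orthogonal contacts, under the
hypotheses of Section~\ref{sec:orthogonal}, and can fail for coupled contacts.
The unconditional decay of the shifted energy does not survive.

Two questions are left open. The first is whether Theorem~\ref{thm:main} holds
for curved obstacles and rolling contacts, where the spaces $H_i$ depend on the
position. The second is whether coupled contacts give finite length when the
friction coefficients are small. The construction in
Proposition~\ref{prop:infinite-length} uses a large coefficient and does not
decide this case.

% ============================================================================
\appendix

\section{Proof of the Genericity Result}
\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $\mathcal P$ be the space of polynomials of degree at most $2d+1$. Fix
$V\in\mathcal V$, and set $k=\dim V^\perp$. If $k=0$ there is nothing to prove.
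Otherwise we show that, for almost every $q$, all the sets \eqref{eq:critical}
associated with $f_q$ and $V$ have at most $d$ points.

Let $X$ be the set of tuples $(x_0,\dots,x_d,c)$ with $c\in\R$ and with distinct
points $x_l\in x_0+V^\perp$. It is open in a vector space of dimension
$d+dk+1$. For a given tuple, the conditions
$$
f_q(x_l)=c,\qquad\nabla f_q(x_l)\in V\qquad(0\leq l\leq d)
$$
form $(d+1)(k+1)=\dim X+k$ affine equations in $q$. These equations are
independent. Indeed, multiplying $\prod_{l'\neq l}\norm{x-x_{l'}}^2$ by an affine
function, one can prescribe the value and gradient at $x_l$ while keeping them
zero at the other points.

Locally in $X$, we can therefore solve for $\dim X+k$ coordinates of $q$, as
locally Lipschitz functions of the tuple and of the remaining coordinates. The
exceptional polynomials thus lie in countably many locally Lipschitz images of
open subsets of $\R^{\dim\mathcal P-k}$. This is a null set, and $\mathcal V$ is
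finite.

Finally, the Hessian of $qe^{-\norm{\cdot}^2}$ tends to zero uniformly as
$q\to0$. Hence \eqref{eq:damping} holds for $f_q$ with $\gamma_0/2$ when $q$ is
small.
\end{proof}

\section{Proofs of the Sharpness Results}
\label{app:sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:infinite-length}]
Write $x=(\nu,s,z)\in\R^3$, and take the inner product and potential given by
$$
M=\begin{pmatrix}3&-1&1\\-1&3&1\\1&1&3\end{pmatrix},\qquad
f(x)=\tfrac12(\nu^2+s^2+z^2)+\nu-4s.
$$
The first contact has gap $\nu$, slip velocity $\dot s$, and $\mu_1=5$. The
second has gap $z$ and is frictionless. In coordinates, \eqref{eq:model} reads
$$
M(dv+v\,dt)+(\nu+1,\ s-4,\ z)\,dt=(d\lambda_1,\ -\tau\,d\lambda_1,\ d\lambda_2).
$$
Between impacts we write $d\lambda_j=\ell_j\,dt$. For $0\leq s\leq1/2$, the point
$(0,s,0)$ is an equilibrium with $\ell_1=1$, $\tau=4-s\in(-5,5)$, and
$\ell_2=0$. Starting from rest at such a point, and given
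$0<\varepsilon\leq1/4$, we construct a cycle with four phases. Throughout the
cycle, $\nu=0$.

\emph{Slip.} Let $z=0$ and $\ddot s+\dot s=(1+s)/2$. The equations hold with
$\tau=5$, $\ell_1=(1-s)/2$, and $\ell_2=(1+s)/2$. We stop when
$\dot s=\varepsilon$. Up to that time $\ddot s\geq1/4$, so $s$ increases by at
most $2\varepsilon^2$. In particular both normal reactions stay positive.

\emph{Tangential impact.} The velocity jumps from $(0,\varepsilon,0)$ to
$(0,0,\varepsilon/3)$. The impulse is $\varepsilon(4/3,-8/3,0)$. It corresponds
to an atom $4\varepsilon/3$ of $\lambda_1$ with $\tau=2$. This is admissible,
since $\dot\nu=\dot s=0$ after the jump.

\emph{Flight of the second contact.} Keep $s$ constant, and let
$\ddot z+\dot z+z/3=0$. This oscillator is underdamped. After a time independent
of $\varepsilon$, the gap $z$ returns to zero, having reached a height
$c\varepsilon$ with a fixed $c\in(0,1)$. The first two equations give
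$\ell_1=1-z/3$ and $\tau\ell_1=4-s+z/3$. Since $z\leq1/4$, we have $\ell_1>0$ and
$|\tau|<5$.

\emph{Landing.} The velocity jumps from $(0,0,-w)$, with $w>0$, to zero. The
impulse is $w(1,1,3)$, which is admissible with $\tau=-1$.

Repeat this cycle with $\varepsilon_k=1/(4k)$, $k\geq1$, starting from $s=0$.
The total slip is at most $2\sum_k\varepsilon_k^2<1/2$, so all cycles are
admissible. Their durations are bounded below, so they define a global
solution. Its length is infinite because $\sum_k\varepsilon_k=+\infty$, and the
first contact slips in every cycle. The limit is $(0,s_\infty,0)$ with
$0<s_\infty<1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polynomial}]
Write $x=(z,s,\nu)\in\R^2\times\R^3\times\R^3$. Contact $j$ has gap $\nu_j$ and
slip velocity $\dot s_j$. Introduce the linear coordinates $\rho=s_1$ and
$\xi=(s_2-2s_1,\,s_3-2s_1)$, and consider the bounded curve
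$$
z(t)=\bigl(\cos\log(1+t),\ \sin\log(1+t)\bigr),\qquad
\rho(t)=\frac1{1+t},\qquad\xi=\rho z,\qquad\nu=0.
$$
It does not converge. If $J$ denotes rotation through a right angle, then
$$
\dot z=J\xi,\qquad\dot\rho=-\rho^2,\qquad\dot\xi=\rho(J\xi-\xi).
$$
Hence $\ddot z+\dot z=U(s)$ and $\ddot s+\dot s=W(s)$ along the curve, for some
polynomial maps $U$ and $W$. Since $\norm{\dot\xi}=\sqrt2\rho^2<2\rho^2$, all
three velocities $\dot s_j$ are negative. Define
$$
f_0(z,s)=-\ip{z}{U(s)}+K(s_1+s_2+s_3),\qquad
r_j=\frac{W_j+\partial_{s_j}f_0}{\mu},\qquad
f=f_0+\sum_{j=1}^3\nu_jr_j(z,s).
$$
Choose $K$ so large that $r_j\geq1$ along the curve. Set $d\lambda_j=r_j\,dt$ and
$\tau_j=-\mu$. Along the curve,
$$
\ddot z+\dot z+\nabla_zf=0,\qquad
\ddot s_j+\dot s_j+\partial_{s_j}f=\mu r_j,\qquad
\partial_{\nu_j}f=r_j.
$$
These are the equations \eqref{eq:model}. Conditions \eqref{eq:contact} and
\eqref{eq:coulomb} hold because $\nu=0$ and $\dot s_j<0$.
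\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:periodic}]
Write $x=(s,\nu)\in\R^2\times\R$, with gap $\nu$ and slip velocity $\dot s$. Let
$\nu=0$ and $s(t)=(3\cos\vartheta,\sin\vartheta)$, where $\vartheta=t/\beta$. The
shifted curve $Y=s+\beta\dot s=\sqrt2\,s(\cdot+\pi\beta/4)$ is an ellipse, and
$$
\beta^2\ip{\dot s}{\dot Y}=5-4\cos2\vartheta+4\sin2\vartheta
$$
takes both signs. We can therefore choose a smooth positive
$2\pi\beta$-periodic function $\ell$ such that
$$
F=\ddot s+\gamma\dot s+\mu\ell\frac{\dot s}{\norm{\dot s}}
\qquad\text{satisfies}\qquad\int_0^{2\pi\beta}\ip{F}{\dot Y}\,dt=0.
$$
The formula $f_0(Y(t))=-\int_0^t\ip{F}{\dot Y}$ then defines a smooth function on
the ellipse. Prescribing its normal derivative and using a tubular
neighborhood, we extend it to $f_0\in C_c^\infty(\R^2)$ with
$\nabla f_0(Y(t))=-F(t)$. Choose $r\in C_c^\infty(\R^2)$ with
$r(Y(t))=\ell(t)$, and $\chi\in C_c^\infty(\R)$ equal to one near zero. For
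$$
f(s,\nu)=\chi(\nu)\bigl(f_0(s)+\nu\,r(s)\bigr),
$$
the curve $(s(t),0)$ is a solution, with $d\lambda=\ell\,dt$ and
$\tau=\mu\dot s/\norm{\dot s}$.
\end{proof}

% ============================================================================
\end{document}
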